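\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Approximating the inverse of a weighted inclusion matrix and counting hypergraphs with given codegrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed $d>r\ge1$, let $T$ be the matrix indexed by the $r$-subsets of an $n$-set whose $(I,J)$ entry is the total weight of the $d$-subsets containing $I\cup J$. For positive weights of bounded ratio, we approximate $T^{-1}$ by a diagonal matrix and bound the error in every entry, although $T$ is diagonally dominant only when $d=2$. The bound leads to a formula, with relative error $o(1)$, for the number of simple $d$-uniform hypergraphs in which each $r$-set lies in a prescribed number of edges. The prescribed numbers must satisfy the usual divisibility conditions, and the $\beta$-model fitted to them must have edge variances of bounded ratio and codegree variances at least $C\log n$. In particular, the formula counts simple $r$-$(n,d,\lambda)$ designs for all fixed $d>r$ and all admissible $\lambda$ with $C\log n\le\lambda\le\binom{n-r}{d-r}-C\log n$.
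\end{abstract}

\end{frontmatter}

\section{Introduction}

Many problems in large-scale computation and in high-dimensional statistics depend on entrywise information about the inverse of a structured matrix; see \cite{Benzi,Demko,Jaffard,SY}. We study this question for weighted inclusion matrices. Fix integers $1\le r<d$ and give each $d$-subset $e$ of $[n]$, called an edge, a weight $w_e>0$. The matrix $T=(t_{I,J})$ is indexed by the $r$-subsets of $[n]$, and
\begin{equation}\label{eq:T}
t_{I,J}=\sum_{e\supseteq I\cup J}w_e,\qquad\text{so that}\qquad
\sum_{J\ne I}t_{I,J}=\Big\{\binom dr-1\Big\}t_{I,I}.
\end{equation}
For $d=2$ this is the balanced matrix of Yan and Xu \cite{YX}, who approximated its inverse to order $n^{-2}$ for bounded weights of bounded ratio in order to study the $\beta$-model \cite{CDS,YX2}; see also \cite{HLW}. For $d>2$, diagonal dominance fails, and so does the contraction argument of \cite{YX}. Entrywise bounds for $r=1$ appear in \cite{GIMM}, and a related approximation for three-way panels in \cite{CS}.

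We approximate $T^{-1}$ by the matrix $S$ with entries $\delta_{I,J}/t_{I,I}$, and we bound the error for all $d>r$ in Section 2. In Section 3 we use the bound to count hypergraphs by their codegrees, where the codegree of an $r$-set is the number of edges containing it. Equivalently, we find the asymptotic probability of each value of the sufficient statistic of the corresponding $\beta$-model, whose Fisher information is $T$.

For $r=1$, asymptotic counts are known in many ranges \cite{MW,BH,LW,KLW,GIMM}. Much less is known for $r\ge2$, even when all codegrees equal $\lambda$, so that the hypergraph is a simple $r$-$(n,d,\lambda)$ design. Keevash proved that designs exist \cite{K1} and, for fixed $\lambda$, counted them up to a factor $e^{o(n^r)}$ \cite{K2}. The closest earlier result is that of Kuperberg, Lovett and Peled \cite{KLP}. They give an asymptotic formula for the number of designs when the numbers of edges and non-edges exceed $(cn/r)^{cr}$, with $c$ a large absolute constant. Their theorem allows $d$ and $r$ to grow, but for fixed parameters it needs $d$ to be a large multiple of $r$.

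Our formula holds for every fixed $d>r$, including triple systems, as soon as the divisibility conditions hold and $\lambda$ is at least $C\log n$ away from both ends of its range. It also holds for unequal codegrees, provided the fitted edge variances have bounded ratio and the codegree variances are at least $C\log n$. As a by-product, within this range of $\lambda$, we determine exactly when the formula of \cite{KLP} is correct.

\section{An entrywise bound on the approximation error}

Throughout, $n\ge2d$, $p=\binom nr$ and $N=\binom nd$. Let $X$ be the $N\times p$ matrix with $X_{e,I}=1$ if $I\subseteq e$ and $X_{e,I}=0$ otherwise. Then $T=X^\top WX$ with $W=\mathrm{diag}(w_e)$. Put
\[
m=\min_e w_e,\qquad M=\max_e w_e,\qquad s=mn^{d-r}.
\]
We write $\|\cdot\|_\infty$ for the largest modulus of an entry of a vector, and for the largest absolute row sum of a matrix. The eigenvalues of $X^\top X$ are known \cite{W82} to be
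\begin{equation}\label{eq:eig}
\binom{d-j}{r-j}\binom{n-r-j}{d-r}\quad\text{with multiplicity}\quad n_j=\binom nj-\binom n{j-1},
\end{equation}
for $0\le j\le r$. Hence $T\succeq cs\,\Id$. In this section, $c$ and $C$ are positive constants that depend only on $d$.

\begin{theorem}\label{thm:inv}
For all $r$-sets $I$ and $J$,
\[
|(T^{-1}-S)_{I,J}|\le\frac{C(M/m)^C}{m\,n^{\,d-\min(|I\cap J|,\,r-1)}}.
\]
Consequently $\|T^{-1}\|_\infty\le C(M/m)^C/s$.
\end{theorem}

The proof rests on the following lemma, an analogue for set systems of the decay theorems in \cite{Demko,Jaffard}. Its induction over the stars of subsets is in the spirit of Garland's method \cite{Garland}.

\begin{lemma}\label{lem:decay}
Let $A$ be a real symmetric matrix indexed by the $r$-subsets of a set of at most $n$ points. If $A\succeq\Id$ and $|A_{I,J}|\le\alpha n^{|I\cap J|-r}$ for all $I,J$, then $|(A^{-1})_{I,J}|\le C\alpha^Cn^{|I\cap J|-r}$.
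\end{lemma}

\begin{proof}
Note that $\alpha\ge1$. For $|K|\le r$ and $q\in\{1,2\}$, put
\[
\|x\|_{q,K}=\Big(n^{|K|-r}\sum_{I\supseteq K}|x_I|^q\Big)^{1/q}.
\]
Then $\|x\|_{1,K}\le\|x\|_{2,K}\le\|x\|_\infty$, and $\|x\|_{q,I}=|x_I|$ when $|I|=r$.

Let $Ax=z$, and let $A^K$ be the principal submatrix on the sets containing $K$. On these sets $A^Kx=z-\phi$, where $\phi_I=\sum_{J\not\supseteq K}A_{I,J}x_J$. Grouping the terms by $L=I\cap J$ gives
\[
|\phi_I|\le\alpha\sum_{L\subseteq I,\ L\not\supseteq K}\|x\|_{q,L}.
\]
At most $n^{r-|K\cup L|}$ sets $I$ contain $K\cup L$, and each $J$ has $2^r$ subsets. Therefore
\begin{equation}\label{eq:star}
\|\phi\|_{q,K}^q\le C\alpha^q\sum_{L\not\supseteq K}n^{|K\cap L|-r}\sum_{J\supseteq L}|x_J|^q
\le C\alpha^q\sum_{K'\subsetneq K}\|x\|_{q,K'}^q .
\end{equation}

First take $q=2$. Since $A^K\succeq\Id$,
\[
\|x\|_{2,K}\le\|z\|_\infty+C\alpha\sum_{K'\subsetneq K}\|x\|_{2,K'}.
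\]
Induction on $|K|$, from $0$ to $r$, yields $\|A^{-1}\|_\infty\le C\alpha^r$.

Each $A^K$ satisfies the hypotheses of the lemma with $r-|K|$ in place of $r$. Thus $\|(A^K)^{-1}\|_\infty\le C\alpha^r$, and by symmetry the same bound holds for the $\ell^1$ operator norm. Now \eqref{eq:star} with $q=1$ gives
\[
\|x\|_{1,K}\le C\alpha^r\Big(\|z\|_{1,K}+\alpha\sum_{K'\subsetneq K}\|x\|_{1,K'}\Big).
\]
A second induction shows that $|x_I|\le C\alpha^C\sum_{K\subseteq I}\|z\|_{1,K}$. To finish, take $z$ to be the unit vector at $J$. Then $\|z\|_{1,K}$ equals $n^{|K|-r}$ if $K\subseteq J$, and is zero otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
We have $t_{I,J}\le Mn^{d-|I\cup J|}$, so Lemma \ref{lem:decay} applies to $T/(cs)$ with $\alpha=CM/m$. Next, $T^{-1}-S=T^{-1}(\Id-TS)$. The matrix $\Id-TS$ has zero diagonal, and its $(L,J)$ entry is at most $C(M/m)n^{|L\cap J|-r}$ in modulus. Hence
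\[
|(T^{-1}-S)_{I,J}|\le\frac{C(M/m)^C}{s}\sum_{L\ne J}n^{|L\cap I|+|L\cap J|-2r}.
\]
The sets $L$ with a given intersection $L'=L\cap(I\cup J)$ number at most $n^{r-|L'|}$. Together they contribute at most $n^{|L'\cap I\cap J|-r}$ to the sum. Since $L\ne J$, we have $|L'\cap I\cap J|\le\min(|I\cap J|,r-1)$. This proves the first bound, and summing over $J$ proves the second.
\end{proof}

\section{An asymptotic formula for the number of hypergraphs}

Let $\mathcal N(b)$ be the number of simple $d$-uniform hypergraphs on $[n]$ in which each $r$-set $I$ has codegree $b_I$. An integer vector $b$ is \emph{admissible} if
\[
\binom{d-|K|}{r-|K|}\ \text{ divides }\ \sum_{I\supseteq K}b_I\qquad\text{whenever }|K|\le r.
\]
The admissible vectors are exactly the points of the lattice $\Lambda=X^\top\mathbb Z^N$ \cite{GJ,W73}. By \cite{W90}, its index in $\mathbb Z^p$ is
\[
D=\prod_{j=0}^r\binom{d-j}{r-j}^{n_j}.
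\]

In the $\beta$-model for codegrees, the edge indicators $Y_e$ are independent, with means and variances
\[
\mu_e=\frac{\exp(\sum_{I\subseteq e}\beta_I)}{1+\exp(\sum_{I\subseteq e}\beta_I)},\qquad w_e=\mu_e(1-\mu_e).
\]
Adapting the terminology of \cite{BH}, we call $b$ \emph{$\kappa$-tame} if $X^\top\mu=b$ for some $\beta$ whose weights $w_e$ satisfy $M\le\kappa m$. This $\beta$ is unique, and $T$, $s$ and $\Sigma=T^{-1}$ refer to it. Proposition \ref{prop:tame} below gives sufficient conditions for tameness. Put
\[
\mathcal H=-\sum_e\{\mu_e\log\mu_e+(1-\mu_e)\log(1-\mu_e)\}.
\]

Let $\gamma_{k,e}$ be the $k$th cumulant of $Y_e$, and let $Z$ be a centred Gaussian vector with covariance $\Sigma$. Define polynomials $U_j$ and numbers $L_j$ by
\begin{gather}
U_j(\theta)=\frac{i^{j+2}}{(j+2)!}\sum_e\gamma_{j+2,e}(X\theta)_e^{j+2},\nonumber\\
\log\E\exp\Big(\sum_{j\ge1}\varepsilon^jU_j(Z)\Big)=\sum_{j\ge1}L_j\varepsilon^{2j}.\label{eq:L}
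\end{gather}
Here \eqref{eq:L} is an identity of formal power series, and odd powers vanish because $Z$ is symmetric. By Wick's formula, each $L_j$ is an explicit real polynomial in the cumulants and the entries of $H=X\Sigma X^\top$. For example,
\begin{equation}\label{eq:L1}
L_1=\frac18\sum_e\gamma_{4,e}H_{e,e}^2-\sum_{e,e'}\gamma_{3,e}\gamma_{3,e'}\Big(\frac{H_{e,e}H_{e,e'}H_{e',e'}}8+\frac{H_{e,e'}^3}{12}\Big).
\end{equation}

\begin{theorem}\label{thm:count}
Fix $1\le r<d$, $\kappa\ge1$ and $a>0$. There are constants $C_0=C_0(d,\kappa)$ and $C_*=C_*(d,\kappa,a)$ with the following property. Let $n$ be large, and let $b$ be admissible and $\kappa$-tame with $s\ge C_*\log n$. Then, uniformly for integers $0\le k\le\log n$,
\[
\mathcal N(b)=\frac{D\,e^{\mathcal H}}{\sqrt{(2\pi)^p\det T}}
\exp\bigg\{\sum_{j=1}^kL_j+O\bigg(p\Big(\frac{C_0(k+1)}s\Big)^{k+1}+n^{-a}\bigg)\bigg\}.
\]
For $k=\lfloor\log n\rfloor$ the error term is $O(n^{-a})$. Moreover, $|L_j|\le p(C_0j/s)^j$ for every $j$.
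\end{theorem}

If $s$ is at least a fixed positive power of $n$, a bounded number of terms therefore gives relative error $o(1)$.

As in \cite{MW,BH,KLP}, we start from Fourier inversion. The difficulty is that the integrand oscillates, and the cancellation can be as strong as $e^{-cp/s}$. We remove it by moving the contour along a complex change of variables that makes the integrand almost exactly Gaussian. The change of variables comes from Moser's flow method \cite{Moser}, solved by power series as in \cite{Luscher,GS}. Contour deformation is a familiar remedy for sign problems in physics \cite{ABBW}. Cumulant series of the type \eqref{eq:L} were used for enumeration in \cite{IMZ}.

From now on, $c,C,C_1,C_2,\dots$ depend only on $d$ and $\kappa$. Theorem \ref{thm:inv} enters through
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_\infty\le C/s .
\end{equation}
We also have $t_{I,I}\le\kappa s$. Put
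\[
\varphi_e(z)=\E e^{iz(Y_e-\mu_e)},\qquad F(\theta)=\prod_e\varphi_e((X\theta)_e).
\]
The second derivative of $\log\E e^{zY_e}$ is $w_ee^z/(1-\mu_e+\mu_ee^z)^2$, which is $O(w_e)$ for $|z|\le1/2$. By Cauchy's estimate,
\begin{equation}\label{eq:cum}
|\gamma_{k,e}|\le C2^k(k-2)!\,w_e\qquad(k\ge2).
\end{equation}
In particular, $F(\theta)=\exp\{-\theta^\top T\theta/2+\sum_jU_j(\theta)\}$ for complex $\theta$ with $\|\theta\|_\infty\le c$.

\begin{lemma}\label{lem:flow}
We have $|L_j|\le p(C_0j/s)^j$ for every $j$. Let $\nu\ge2$ be even, let $0<R\le c$, and suppose that $sR^2\ge C_1\nu$. Then there is a holomorphic map $G$ from a neighbourhood of the polydisc $\{y\in\mathbb C^p:\|y\|_\infty\le R/2\}$ to $\mathbb C^p$ such that, on the polydisc,
\[
\|G(y)\|_\infty\le CR^2,\qquad\|G'(y)\|_\infty\le CR,
\]
and
\begin{equation}\label{eq:flow}
F(y+G(y))\det(\Id+G'(y))=\exp\Big\{-\frac12y^\top Ty+\sum_{j\le\nu/2}L_j+O(ps2^{-\nu})\Big\}.
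\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta f=\sum_{I,J}\Sigma_{I,J}\partial_I\partial_Jf$ and $\Gamma(f,g)=\sum_{I,J}\Sigma_{I,J}\,\partial_If\,\partial_Jg$. Define polynomials $f_j$ with $f_j(0)=0$, and numbers $\ell_j$, by the recursion
\begin{equation}\label{eq:rec}
\theta\cdot\nabla f_j-\Delta f_j=jU_j+\sum_{l=1}^{j-1}\Gamma(U_{j-l},f_l)-j\ell_j .
\end{equation}
The operator $\theta\cdot\nabla$ multiplies a homogeneous polynomial by its degree, while $\Delta$ lowers degrees. Hence there is a unique solution, and $\deg f_j\le j+2$.

Put $U^\varepsilon=\sum\varepsilon^jU_j$, $f^\varepsilon=\sum\varepsilon^{j-1}f_j$ and $\ell(\varepsilon)=\sum\ell_j\varepsilon^j$. Then \eqref{eq:rec} says that the formal series
\begin{equation}\label{eq:res}
\partial_\varepsilon U^\varepsilon+\{\Delta f^\varepsilon-\theta\cdot\nabla f^\varepsilon+\Gamma(U^\varepsilon,f^\varepsilon)\}-\ell'(\varepsilon)
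\end{equation}
vanishes. Multiply it by $e^{U^\varepsilon}$ and take the expectation at $\theta=Z$. The term in braces contributes zero, by Gaussian integration by parts. Thus $\ell(\varepsilon)=\log\E e^{U^\varepsilon(Z)}$, which means that $\ell_{2j}=L_j$ and $\ell_{2j-1}=0$.

We next bound the $f_j$. For $R>0$ and a polynomial $f=\sum f_\alpha\theta^\alpha$ with homogeneous parts $f^{(k)}$, put
\[
|f|_R=\sum_\alpha|f_\alpha|R^{|\alpha|},\qquad\|f\|_R=\sum_{k\ge1}\max_I|\partial_If^{(k)}|_R .
\]
Then $|fg|_R\le|f|_R|g|_R$ and $\sum_I|\partial_If|_R\le(\deg f/R)|f|_R$. By \eqref{eq:cum},
\[
\|U_j\|_R\le sR(C_2R)^j .
\]
For $h$ homogeneous of degree $k$, \eqref{eq:Sigma} gives
\[
|\Delta h|_R\le\frac{Ck(k-1)}{sR^2}|h|_R,\qquad|\Gamma(h,g)|_R\le\frac{Ck}{sR}|h|_R\|g\|_R .
\]
Let $\mathcal K$ be the linear map that annihilates constants and divides $f^{(k)}$ by $k$. Apply the last two bounds to $\partial_I\Delta f=\Delta\partial_If$ and to $\partial_I\Gamma(f,g)=\Gamma(\partial_If,g)+\Gamma(\partial_Ig,f)$, one homogeneous part at a time. This gives
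\[
\|\mathcal K\Delta f\|_R\le\frac{C\deg f}{sR^2}\|f\|_R,\qquad
\|\mathcal K\Gamma(f,g)\|_R\le\frac C{sR}\|f\|_R\|g\|_R .
\]
If $sR^2\ge C_1j$ with $C_1$ large, applying $\mathcal K$ to \eqref{eq:rec} therefore yields
\[
\tfrac12\|f_j\|_R\le sR(C_2R)^j+C\sum_{l<j}(C_2R)^{j-l}\|f_l\|_R .
\]
For $C_3\ge C_2$ large enough, induction shows that
\begin{equation}\label{eq:fj}
\|f_j\|_R\le sR(C_3R)^j\qquad\text{whenever }sR^2\ge C_1j .
\end{equation}
At $\theta=0$, \eqref{eq:rec} reads $j\ell_j=\Delta f_j(0)$. Hence $|\ell_j|\le Cp\|f_j\|_R/(sR)$. Choosing $sR^2=C_1j$ proves the bound on $L_j$.

Now let $R$ and $\nu$ be as in the statement, with $C_3R\le1/4$. Truncate $f^\varepsilon$ and $\ell(\varepsilon)$ to the terms with $j\le\nu$, but keep all of $U^\varepsilon$. In \eqref{eq:res} there remain only the terms
\[
\varepsilon^{j-1}\Big\{jU_j+\sum_{l\le\nu}\Gamma(U_{j-l},f_l)\Big\},\qquad j>\nu .
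\]
For $0\le\varepsilon\le1$ and $\|\theta\|_\infty\le R$, such a term is at most $Cjps4^{-j}$ in modulus. So \eqref{eq:res} is $O(ps2^{-\nu})$ there.

On the same set, \eqref{eq:Sigma} and \eqref{eq:fj} show that the vector field $\xi_\varepsilon=\Sigma\nabla f^\varepsilon$ satisfies $\|\xi_\varepsilon\|_\infty\le CR^2$ and $\|\xi_\varepsilon'\|_\infty\le CR$. For small $R$, the solution of
\[
\partial_\varepsilon\Phi_\varepsilon=\xi_\varepsilon(\Phi_\varepsilon),\qquad\Phi_0(y)=y,
\]
stays in the polydisc of radius $R$ up to time $1$ whenever $\|y\|_\infty\le 2R/3$, and it is holomorphic in $y$. Put $G(y)=\Phi_1(y)-y$. The bound on $G$ is immediate, and the bound on $G'$ follows from Gronwall's inequality. Finally, $\operatorname{div}\xi_\varepsilon=\Delta f^\varepsilon$. By Liouville's formula, the derivative in $\varepsilon$ of
\[
-\tfrac12\Phi_\varepsilon^\top T\Phi_\varepsilon+U^\varepsilon(\Phi_\varepsilon)+\log\det\Phi_\varepsilon'-\ell(\varepsilon)
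\]
is the expression \eqref{eq:res} evaluated at $\Phi_\varepsilon$. Integrating from $0$ to $1$ gives \eqref{eq:flow}.
\end{proof}

The second lemma is arithmetic. Let $\Lambda^*=\{\theta:X\theta\in\mathbb Z^N\}$ be the lattice dual to $\Lambda$, and let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. The family of sets used in the proof goes back to Frankl \cite{Frankl}.

\begin{lemma}\label{lem:lift}
Let $0<\delta\le c$. Every coset of $2\pi\Lambda^*$ in $\mathbb R^p$ contains a point $\theta$ such that $u=X\theta$ satisfies
\begin{equation}\label{eq:lift}
\sum_{e:|u_e|>\delta}u_e^2\le C_4\sum_{e:|u_e|>\delta}\langle u_e\rangle^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the range of $X$. Fix a linear order on $[n]$, and let $O$ consist of its first $d+r+1$ points. Call an edge $e$ \emph{reducible} if there are $r+1$ disjoint pairs $x_j<y_j$ with $x_j\notin e$ and $y_j\in e$. Since $|O\setminus e|\ge r+1$, all the $x_j$ can then be chosen in $O$.

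For $Q\subseteq[r+1]$, let $e^Q$ be obtained from $e$ by replacing $y_j$ with $x_j$ for each $j\in Q$. Every $r$-set misses one of the pairs, so
\[
\sum_Q(-1)^{|Q|}u_{e^Q}=0\qquad\text{for all }u\in V .
\]
This expresses $u_e$ through edges inside $e\cup O$ whose points have a smaller sum of ranks. Iterating, we obtain for every edge $e$
\begin{equation}\label{eq:straight}
u_e=\sum_{e'\subseteq e\cup O,\ e'\text{ irreducible}}\pi_{e,e'}u_{e'}\qquad(u\in V),
\end{equation}
with integer coefficients. Because $|e\cup O|$ is bounded, $\sum_{e'}|\pi_{e,e'}|\le C$.

There are at most $p$ irreducible edges. To see this, encode $e$ by the $n$-step walk that moves up at the points of $e$ and down elsewhere. Match each point of $e$ in turn to an unused earlier point outside $e$, whenever there is one. The number of unmatched points is the maximum height of the walk. So the walk of an irreducible edge reaches height $d-r$, and by the reflection principle there are $\binom nr$ such walks.

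Since $\dim V=p$, it follows from \eqref{eq:straight} that restriction to the irreducible edges is a bijection on $V$. Hence $\Pi=(\pi_{e,e'})$ is a projection onto $V$ with integer entries.

Given a point $\theta^0$ of the coset, write $X\theta^0=v+2\pi z$ with $z\in\mathbb Z^N$ and $\|v\|_\infty\le\pi$. Then $u=\Pi v=X\theta^0-2\pi\Pi z$ equals $X\theta$ for some $\theta$ in the same coset. Also $\|u\|_\infty\le C$ and $u_e\equiv v_e\pmod{2\pi}$.

Let $B_0=\{e:|v_e|>c_0\}$, where $c_0=c_0(d)$ is small. If $e\cup O$ contains no member of $B_0$, then $|u_e|\le1$ and $|v_e|\le1$, so $u_e=v_e$. Now choose the order uniformly at random. By symmetry, a given edge lies in $e\cup O$ for at most $\binom{2d+r+1}d$ edges $e$ on average. So for some order we have $u_e=v_e$ for all but $C|B_0|$ edges. The exceptional edges contribute at most $C|B_0|$ to the left side of \eqref{eq:lift}. For $\delta\le c_0$, the sum on the right side is at least $c_0^2|B_0|$, and the lemma follows.
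\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Under the fitted model, every hypergraph with codegrees $b$ has probability $e^{-\mathcal H}$. Since $X^\top Y-b\in\Lambda$, the entire function $F$ is periodic under $2\pi\Lambda^*$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\mathcal N(b)=\frac{De^{\mathcal H}}{(2\pi)^p}\int_{\mathcal T}F(\theta)\,d\theta,\qquad\mathcal T=\mathbb R^p/2\pi\Lambda^* .
\end{equation}

\emph{Step 1: deforming the contour.} Let $\delta>0$ be a small constant, to be fixed in Step 2. The constants $c$ and $C$ below do not depend on it. Choose a smooth $2\pi$-periodic function $\tau$ with $\tau(x)=x$ for $|x|\le\delta$, and with $|\tau|\le2\delta$ and $|\tau'|\le1$ everywhere. Applying $\tau$ coordinatewise, define
\[
y=y(\theta)=\Sigma X^\top W\tau(X\theta).
\]
By \eqref{eq:Sigma}, $\|y\|_\infty\le C_5\delta$. Apply Lemma \ref{lem:flow} with $R=2C_5\delta$ and $\nu=2\lceil(a+d)\log n\rceil$, which is allowed once $C_*$ is large. Since $ps\le n^d$, the error in \eqref{eq:flow} is $O(n^{-a})$. Write $\ell=\sum_{j\le\nu/2}L_j$.

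The map $\theta\mapsto G(y(\theta))$ is smooth and periodic. The holomorphic form $F\,d\theta$ on $\mathbb C^p/2\pi\Lambda^*$ is closed. So Stokes' theorem, applied to the linear homotopy, gives
\[
\int_{\mathcal T}F=\int_{\mathcal T}h,\qquad h(\theta)=F(\theta+G(y))\det\big(\Id+G'(y)\,y'(\theta)\big).
\]

The set $\mathcal G_0=\{\theta:\|X\theta\|_\infty\le\delta\}$ embeds in $\mathcal T$. On it, $y=\theta$ and $y'=\Id$, so
\begin{equation}\label{eq:main}
h(\theta)=\exp\{\ell-\theta^\top T\theta/2+O(n^{-a})\}\qquad(\theta\in\mathcal G_0).
\end{equation}
Let $\mathcal G$ be the set of points of $\mathbb R^p$ that satisfy \eqref{eq:lift}. By Lemma \ref{lem:lift},
\begin{equation}\label{eq:split}
\Big|\int_{\mathcal T}h-\int_{\mathcal G_0}h\Big|\le\int_{\mathcal G\setminus\mathcal G_0}|h| .
\end{equation}

\emph{Step 2: a bound for $h$ on $\mathcal G$.} Fix $\theta\in\mathcal G$ and put
\begin{gather*}
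u=X\theta,\qquad\bar u=Xy,\qquad g=XG(y),\\
B=\{e:|u_e|>\delta\},\qquad\mathcal E=\sum_{e\in B}w_eu_e^2 .
\end{gather*}
Then $|\bar u_e|\le C\delta$, $|g_e|\le C\delta^2$ and $\sum_{e\in B}w_e\le\mathcal E/\delta^2$. We compare $h(\theta)$ with the left side of \eqref{eq:flow} at $y$.

We start with the Jacobian. We have $y'=\Id-\Sigma Q$, where $Q=X^\top W\,\mathrm{diag}(1-\tau'(u_e))X$. Only edges of $B$ contribute to $Q$, so $\sum_{I,J}|Q_{I,J}|\le C\mathcal E/\delta^2$. The matrix $K=(\Id+G')^{-1}G'\Sigma$ has $\|K\|_\infty\le C\delta/s$. A determinant is at most the product of the absolute row sums, and $s\delta^2\ge1$. Hence
\begin{equation}\label{eq:jac}
\frac{|\det(\Id+G'y')|}{|\det(\Id+G')|}=|\det(\Id-QK)|\le\exp\Big(\|K\|_\infty\sum_{I,J}|Q_{I,J}|\Big)\le e^{C\delta\mathcal E}.
\end{equation}

Next consider the edges of $B$. For real $x$ and $|\eta|\le1$, exponential tilting gives
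\[
|\varphi_e(x+i\eta)|^2=\big(\E e^{-\eta(Y_e-\mu_e)}\big)^2\{1-2\tilde w_e(1-\cos x)\},
\]
where the tilted variance satisfies $\tilde w_e\ge e^{-1}w_e$. Thus $\log|\varphi_e(x+i\eta)|\le Cw_e\eta^2-cw_e\langle x\rangle^2$. Together with \eqref{eq:lift}, this yields
\begin{equation}\label{eq:bad}
\sum_{e\in B}\log|\varphi_e(u_e+g_e)|\le-c\,\mathcal E+C\delta^2\mathcal E .
\end{equation}

For the other edges, put $\chi_e(x)=\log|\varphi_e(x+g_e)|+w_ex^2/2$ for real $|x|\le C\delta$. By \eqref{eq:cum}, $|\chi_e|\le Cw_e\delta^3$ and $|\chi_e'|\le Cw_e\delta^2$. Now $y-\theta=\Sigma X^\top W(\tau(u)-u)$, and $\tau(u)-u$ is supported on $B$. Since $\Sigma$ is symmetric, \eqref{eq:Sigma} also bounds its $\ell^1$ operator norm. Therefore
\[
\sum_ew_e|\bar u_e-u_e|\le Cs\|y-\theta\|_1\le C\sum_{e\in B}w_e|u_e|\le C\mathcal E/\delta .
\]
It follows that
\begin{equation}\label{eq:good}
\sum_{e\notin B}\chi_e(u_e)\le\sum_e\chi_e(\bar u_e)+C\delta\mathcal E .
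\end{equation}
Taking absolute values in \eqref{eq:flow}, we also have
\[
\sum_e\chi_e(\bar u_e)+\log|\det(\Id+G')|=\ell+O(n^{-a}).
\]

Combine this identity with \eqref{eq:jac}, \eqref{eq:bad} and \eqref{eq:good}. Then fix $\delta$ so small that the errors $C\delta\mathcal E$ are absorbed by $-c\,\mathcal E$. For some constant $c_1\in(0,1)$ we obtain
\begin{equation}\label{eq:dom}
|h(\theta)|\le2e^\ell\exp\Big\{-\frac12\sum_{e\notin B}w_eu_e^2-\frac{c_1}2\sum_{e\in B}w_eu_e^2\Big\}\qquad(\theta\in\mathcal G).
\end{equation}

\emph{Step 3: integration.} For $\theta\in\mathcal G\setminus\mathcal G_0$, the set $\mathcal D=\{I:|\theta_I|>\delta/\binom dr\}$ is nonempty, and every edge of $B$ contains one of its members. Let $T_{\mathcal D}$ be the matrix \eqref{eq:T} with $w_e$ replaced by $c_1w_e$ on all edges that contain a member of $\mathcal D$. By \eqref{eq:dom},
\[
|h(\theta)|\le2e^\ell\exp(-\theta^\top T_{\mathcal D}\theta/2).
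\]
We have $cs\,\Id\preceq T_{\mathcal D}\preceq T$ and $\operatorname{tr}(T-T_{\mathcal D})\le Cs|\mathcal D|$. Hence
\[
\log\det T-\log\det T_{\mathcal D}\le\operatorname{tr}\{T_{\mathcal D}^{-1}(T-T_{\mathcal D})\}\le C|\mathcal D| .
\]
Under the Gaussian law with covariance $T_{\mathcal D}^{-1}$, the mean of $\exp(cs\sum_{I\in\mathcal D}\theta_I^2)$ is at most $2^{|\mathcal D|}$. So the event that $|\theta_I|>\delta/\binom dr$ for all $I\in\mathcal D$ has probability at most $(2e^{-c\delta^2s})^{|\mathcal D|}$. Summing over all nonempty $\mathcal D$ gives
\[
\int_{\mathcal G\setminus\mathcal G_0}|h|\le2e^\ell\frac{(2\pi)^{p/2}}{\sqrt{\det T}}\Big\{\big(1+Ce^{-c\delta^2s}\big)^p-1\Big\}.
\]
The factor in braces is $O(n^{-a})$ when $C_*$ is large. So is the probability that $Z\notin\mathcal G_0$. Now \eqref{eq:fourier}, \eqref{eq:main} and \eqref{eq:split} give
\[
\mathcal N(b)=\frac{De^{\mathcal H}}{\sqrt{(2\pi)^p\det T}}\exp\{\ell+O(n^{-a})\}.
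\]
For $j\le\nu/2$, the bounds $p(C_0j/s)^j$ on $|L_j|$ decrease by a factor of at least $2$ at each step. This gives the stated error for $k\le\log n$. For $k=\lfloor\log n\rfloor$, its first part is at most $n^r(2C_0/C_*)^{\log n}$, which is at most $n^{-a}$ when $C_*$ is large.
\end{proof}

Constant vectors with entries strictly between $0$ and $\lambda_0=\binom{n-r}{d-r}$ are $1$-tame, so the theorem applies to designs. Put $\mu=\lambda/\lambda_0$, $w=\mu(1-\mu)$ and $\lambda_*=\min(\lambda,\lambda_0-\lambda)$. By \eqref{eq:eig}, the leading factor in Theorem \ref{thm:count} becomes
\[
\mathcal M=\frac{\{\mu^\mu(1-\mu)^{1-\mu}\}^{-N}}{(2\pi w)^{p/2}}\prod_{j=0}^r\bigg\{\binom{d-j}{r-j}\Big/\binom{n-r-j}{d-r}\bigg\}^{n_j/2},
\]
which is the formula of \cite{KLP}.

\begin{corollary}\label{cor:design}
Fix $1\le r<d$. Suppose that $\lambda_*\ge C\log n$ and that $\binom{d-j}{r-j}$ divides $\lambda\binom{n-j}{r-j}$ for $0\le j\le r$. Then the number of simple $r$-$(n,d,\lambda)$ designs on $[n]$ is
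\[
(1+o(1))\,\mathcal M\exp\Big(\sum_{j\le\log n}L_j\Big).
\]
It also equals
\[
\mathcal M\exp\bigg\{-\frac p{12w\lambda_0}\bigg(1-4w+3\binom drw+O\Big(\frac1n+\frac1{\lambda_*}\Big)\bigg)\bigg\}.
\]
In particular, it is asymptotic to $\mathcal M$ if and only if $\lambda_*/n^r\to\infty$.
\end{corollary}

\begin{proof}
The quantities $s$, $w\lambda_0$ and $\lambda_*$ have the same order, so the first formula follows from Theorem \ref{thm:count}.

For the second, take $k=1$ and $a=2d$. We have $H=P/w$, where $P$ is the orthogonal projection onto the range of $X$. Its rows sum to $1$, and $P_{e,e}=p/N$ by symmetry. Since $\gamma_{3,e}^2=w^2(1-4w)$ and $\gamma_{4,e}=w(1-6w)$, formula \eqref{eq:L1} becomes
\[
L_1=-\frac{p^2}{4N}-\frac{1-4w}{12w}\sum_{e,e'}P_{e,e'}^3 .
\]
If $|e\cap e'|=j$, Theorem \ref{thm:inv} gives $P_{e,e'}=\binom jr/\lambda_0+O(n^{\min(j,r-1)-d})$. There are $N\binom dj\binom{n-d}{d-j}$ such pairs, and $N\binom dr=p\lambda_0$. The pairs with $j=r$ therefore dominate, and the sum of cubes is $(p/\lambda_0)(1+O(1/n))$. This proves the second formula. The last assertion follows because $1-4w+3\binom drw\ge1$.
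\end{proof}

We now turn to unequal codegrees. The first part of the next proposition covers, in particular, every vector whose entries are within $c\lambda_*$ of some $\lambda$. The second covers dense vectors that stay away from the boundary of the feasible region, as was done for graphs in \cite{CDS,BH}.

\begin{proposition}\label{prop:tame}
(i) Let $b^0$ be $\kappa$-tame, with parameter $\beta^0$ and scale $s$. If $\|b-b^0\|_\infty\le cs$, then $b$ is $8\kappa$-tame, its scale is within a factor $3$ of $s$, and its parameter satisfies $\|\beta-\beta^0\|_\infty\le C\|b-b^0\|_\infty/s$.

(ii) If $b=X^\top q$ for some $q\in[\eta,1-\eta]^N$ with $\eta>0$, then $b$ is tame, and $\|\beta\|_\infty$ is bounded in terms of $d$ and $\eta$ alone.
\end{proposition}

\begin{proof}
(i) Let $\Sigma$ and $w_e$ refer to $\beta^0$. Write $\mu_e(\beta^0+x)=\mu_e(\beta^0)+w_e(Xx)_e+\varrho_e(x)$. The logistic function $\sigma$ satisfies $|\sigma''|\le\sigma'$. So if $\|Xx\|_\infty\le1$, the weights change by a factor of at most $e$, and $|\varrho_e(x)|\le w_e(Xx)_e^2$. The equation $X^\top\mu(\beta^0+x)=b$ is equivalent to
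\begin{equation}\label{eq:fix}
x=\Sigma(b-b^0)-\Sigma X^\top\varrho(x).
\end{equation}
By \eqref{eq:Sigma}, the right side has norm at most $C\|b-b^0\|_\infty/s+C\|x\|_\infty^2$. It therefore maps the cube of radius $2C\|b-b^0\|_\infty/s$ into itself, and Brouwer's theorem applies.

(ii) The function $\log(1+e^x)-q_ex$ lies between $\eta|x|$ and $|x|+1$. Hence $\sum_e\{\log(1+e^{u_e})-q_eu_e\}$, with $u=X\beta$, has a minimizer $\beta$, and this minimizer solves $X^\top\mu=b$.

For $|K|\le r$, put $\|u\|_K=n^{|K|-d}\sum_{e\supseteq K}|u_e|$. Since $\beta=(X^\top X)^{-1}X^\top u$, Theorem \ref{thm:inv} with unit weights gives
\[
|\beta_I|\le C\sum_{L\subseteq I}\|u\|_L .
\]
Set $\beta_I$ to zero for all $I\supseteq K$. This replaces $u$ by a vector $\phi$ that differs from it only on edges containing $K$. By minimality, $\eta\|u\|_K\le\|\phi\|_K+1$. Moreover, $|\phi_e|\le C\sum\|u\|_L$, where the sum is over $L\subseteq e$ with $|L|\le r$ and $L\not\supseteq K$. The count used in \eqref{eq:star}, with $d$ in place of $r$, gives $\|\phi\|_K\le C\sum_{K'\subsetneq K}\|u\|_{K'}$. Induction on $|K|$ bounds every $\|u\|_K$, and hence every $\beta_I$.
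\end{proof}

\section{Discussion}

The approximation in \cite{YX} was designed to prove asymptotic normality of the maximum likelihood estimate for graphs \cite{YX2}. Hypergraph models with one parameter per vertex are studied in \cite{Stasi,NB,VW}. Theorem \ref{thm:inv} gives the corresponding result with one parameter per $r$-set.

\begin{corollary}\label{cor:mle}
Let $Y$ follow the $\beta$-model for codegrees, with $M\le\kappa m$ and $s\ge C\log n$. With probability at least $1-1/n$, the maximum likelihood estimate exists and $\|\hat\beta-\beta\|_\infty=O(\sqrt{\log n/s})$. For any fixed number of distinct sets $I$, the variables $t_{I,I}^{1/2}(\hat\beta_I-\beta_I)$ converge jointly to independent standard normal variables.
\end{corollary}

\begin{proof}
Put $b=X^\top Y$ and $b^0=\E b$. By Bernstein's inequality, there is an event $\mathcal A$ of probability at least $1-1/n$ on which $\|b-b^0\|_\infty=O(\sqrt{s\log n})$. Proposition \ref{prop:tame}(i) gives the first claim.

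On $\mathcal A$, the error $x=\hat\beta-\beta$ satisfies \eqref{eq:fix}. The $I$th entry of the last term there is at most $\sum_J\omega_{I,J}x_J^2$ in modulus, with nonrandom $\omega_{I,J}\ge0$ and $\sum_J\omega_{I,J}\le C$. Let $\Xi=\max_I\E(x_I^2;\mathcal A)$. Minkowski's inequality gives
\[
\Xi^{1/2}\le O(s^{-1/2})+O(\sqrt{\log n/s})\,\Xi^{1/2},
\]
so $\Xi=O(1/s)$ when $s/\log n$ is large enough. Each entry of the last term of \eqref{eq:fix} is therefore $O_P(1/s)$. The linear term is a sum of independent vectors with entries $O(1/s)$. By Theorem \ref{thm:inv}, its covariance is $\Sigma=S+O(1/(ns))$ entrywise. Lindeberg's theorem finishes the proof.
\end{proof}

Theorem \ref{thm:count} says more. The probability of observing the codegrees $b$ is
\[
\mathcal N(b)\,e^{\beta^\top b}\prod_e(1-\mu_e).
\]
Thus, for $s/\log n$ large enough, we know the probability of every value that the whole vector $\hat\beta$ takes on $\mathcal A$, with relative error $o(1)$.

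An example shows that the powers of $n$ in Theorem \ref{thm:inv} can be attained. Take $d=3$, $r=2$ and unit weights, and put $v=(n-2)(n-3)(n-4)$. Direct multiplication shows that
\[
(T^{-1}-S)_{I,J}=\frac{3n-10}{3v},\qquad-\frac{3n-10}{6v},\qquad\frac2{3v}
\]
for $|I\cap J|=2,1,0$, respectively. These have orders $n^{-2}$, $n^{-2}$ and $n^{-3}$. For $d=2$ the theorem recovers the order $n^{-2}$ of \cite{YX}, although we have not tried to match the dependence on $M/m$ obtained there.

The correction terms in Theorem \ref{thm:count} cannot be dropped. By Corollary \ref{cor:design}, the Gaussian factor $\mathcal M$ alone fails throughout our range of $\lambda$ whenever $d\le2r$. In the dense setting of Proposition \ref{prop:tame}(ii), the first $\lfloor r/(d-r)\rfloor$ terms are enough, so dense triple systems need only $L_1$ and $L_2$. For dense regular graphs, $L_1=-1/6-1/(12w)+o(1)$, and we recover the formula of McKay and Wormald \cite{MW}.

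Finally, we mention two limits of the method. The hypothesis $s\ge C_*\log n$ is used both to truncate the series in Lemma \ref{lem:flow} and to sum over $\mathcal D$ in Step 3. Designs with bounded $\lambda$, such as Steiner systems, are therefore not covered. Also, for sparse codegree sequences that are far from constant, tameness remains a hypothesis that must be checked on the fitted model.

\end{document}
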